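\documentclass[10pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\rH}{\mathrm H}
\newcommand{\sP}{\mathsf P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tow}{tow}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{The Wielandt exponent for pairs of completely positive operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the power method for a pair of completely positive operators $\cA,\cB$ from $n\times n$ to $m\times m$ Hermitian matrices, where $m\ge2$ and $\cA^\vee(I),\cB(I)$ are positive definite. The method is multivalued. We call the pair primitive if all iterates are positive definite after a fixed number of steps, and the least such number is its exponent. Primitivity holds exactly when the Collatz-Wielandt quotient is the least growth rate of the iterates in every direction. The exponent is polynomially bounded for one completely positive operator, and for a pair of nonnegative matrices. We prove that for pairs of completely positive operators Wielandt's bound becomes a tower of height $\Theta(m)$. The exponent is at most a tower of $m$ exponentials in $32m^2n^2$, and for $m\ge8$, $n\ge24m$ it can exceed a tower of $\lfloor m/4\rfloor-1$ exponentials in $\lfloor n/8\rfloor$, even for two quantum channels. Deciding primitivity of a rational pair is \textsc{Tower}-complete. For one fixed pair of channels, the same question in a single given direction is undecidable.
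\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Perron-Frobenius theory, Collatz-Wielandt quotient, quantum Wielandt inequality, completely positive operators, primitivity.

\noindent\textbf{2020 Mathematics Subject Classification.} 15A22, 15B48, 68Q17, 81P47.

\section{Introduction}

A nonnegative $m\times m$ matrix $A$ is primitive if one of its powers is positive. Equivalently, $(A^t)_{ij}^{1/t}\to\rho(A)>0$ for all $i,j$. Wielandt's paper \cite{Wie50} contains the minimax formula for $\rho(A)$, and also the sharp bound
\begin{equation}\label{wiel}
m^2-2m+2
\end{equation}
on the exponent of a primitive matrix, which is the least $k$ with $A^k>0$. The analog for one completely positive operator is the quantum Wielandt inequality. Sanz, P\'erez-Garc\'ia, Wolf and Cirac \cite{SPWC10} gave the bound $O(m^4)$, and Micha\l ek and Shitov \cite{MS19} gave $O(m^2\log m)$. For quadratic bounds see \cite{Rah20,Shi23}. Primitivity of one such operator can be checked in polynomial time \cite{GQ17}.

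Let $\rH_n\supset\rH_{+,n}$ be the Hermitian and the positive semidefinite $n\times n$ matrices, with the inner product $\langle X,Z\rangle=\tr XZ$. Let $CP(n,m)$ be the set of completely positive operators, or CP-operators, $\cC:\rH_n\to\rH_m$. Thus $\cC(X)=\sum_jT_jXT_j^*$, and the dual operator is $\cC^\vee(Z)=\sum_jT_j^*ZT_j$. If $\cC^\vee(I_m)=I_n$ then $\cC$ is a quantum channel. We write $[m]=\{1,\dots,m\}$.

Motivated by commodity pricing, wireless networks \cite{ABHKLPP} and quantum information, Friedland \cite{Fri20} extended the minimax part of the theory to pairs $\cA,\cB\in CP(n,m)$. Put $r(X)=\inf\{t\ge0:\cA(X)\preceq t\cB(X)\}$. His Collatz-Wielandt quotient and its weak version are
\[
\rho(\cA,\cB)=\inf_{X\succ0}r(X),\qquad \hat\rho(\cA,\cB)=\inf_{X\in\rH_{+,n}\setminus\{0\}}r(X).
\]
He showed that the two agree if $\rho(\cA,\cB)<\infty$ and one of the operators is strictly positive. The purpose of this paper is to extend the other part of Wielandt's theory, primitivity and the exponent, to such pairs.

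We call the pair \emph{regular} if
\[
m\ge2,\qquad \cA^\vee(I_m)\succ0,\qquad \cB(I_n)\succ0.
\]
For matrices the last two conditions say that $A$ has no zero column and $B$ has no zero row. They imply $0<\hat\rho\le\rho<\infty$, see \cite[Lemma 7.4]{Fri20}. Since $\cB$ need not be invertible, a step of the power method involves a choice. A \emph{power sequence} of length $k$ is a sequence $Y_0,\dots,Y_k\in\rH_{+,m}$ with $Y_0\ne0$ such that
\begin{equation}\label{power}
Y_{t-1}\preceq\cB(X_t),\qquad Y_t=\cA(X_t)\qquad\text{for some }X_t\in\rH_{+,n},\quad t\in[k].
\end{equation}
We call a regular pair \emph{primitive} if for some $k$ every power sequence of length $k$ has $Y_k\succ0$. The least such $k$ is the \emph{exponent} $\omega(\cA,\cB)$. If $\cB$ is the identity, these are the usual notions for $\cA$.

The sequences \eqref{power} have a simple meaning in von Neumann's model of production \cite{vN45}, where the columns of $A$ and $B$ are the inputs and the outputs of $n$ processes. A demand $y_0$ is met by running the processes at intensities $x_1$. This creates the demand $y_1=Ax_1$ one period earlier, and so on. Primitivity says that every good is needed $k$ periods before any delivery, whichever processes are chosen.

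Our results are as follows. For $u\in\C^m\setminus\{0\}$ let
\[
\gamma_t(u)=\inf\{u^*Y_tu:\ Y_0,\dots,Y_t\text{ is a power sequence},\ \tr Y_0=1\}.
\]
This value of a semidefinite program plays the role of the smallest entry in a row of $A^t$. We show that a regular pair is primitive if and only if $\gamma_t(u)^{1/t}\to\rho(\cA,\cB)$ for every $u\neq0$, and that in this case $\rho=\hat\rho$. We also extend the criterion of Frobenius: the only obstruction to primitivity is a proper subspace that returns into itself \emph{up to an automorphism of the field $\C$}. The automorphism cannot be omitted.

The main result determines the type of growth of the exponent. Let $\tow_0(x)=x$ and $\tow_{h+1}(x)=2^{\tow_h(x)}$. Let $W(m,n)$ be the supremum of the exponents of primitive pairs in $CP(n,m)$. We prove
\begin{equation}\label{main}
\tow_{\lfloor m/4\rfloor-1}(\lfloor n/8\rfloor)\;<\;W(m,n)\;\le\;\tow_m(32m^2n^2).
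\end{equation}
The upper bound holds for all $m\ge2$ and $n\ge1$. The lower bound holds for $m\ge8$ and $n\ge24m$, and is given by pairs of quantum channels with rational entries. So the height of the tower is linear in $m$; we do not determine the constant between $1/4$ and $1$. By contrast, a primitive pair of nonnegative matrices still satisfies \eqref{wiel} for every $n$. The tower therefore needs both the second operator and noncommutativity.

The polynomial test of \cite{GQ17} fails just as strongly. Deciding primitivity of a regular rational pair is complete for the class \textsc{Tower} of \cite{Sch16}, so no tower of fixed height bounds its running time. Moreover, there is a fixed pair of channels for which it is undecidable whether a given integer vector $u$ has $\gamma_t(u)>0$ for some $t$.

We use several earlier ideas. Our map on subspaces is one step of the generalized Wong sequence of Ivanyos, Karpinski, Qiao and Santha \cite{IKQS15}. They start from the whole space, and the sequence is then monotone; we have to start from every line. The descent on dimension in our upper bound, with periodicity up to a field automorphism, is modeled on the effective difference Nullstellensatz of Ovchinnikov, Pogudin and Scanlon \cite{OPS20}. The height of their tower grows with the dimension of the state space, which for subspaces of $\C^m$ is about $m^2/4$. We obtain height $m$ by combining the descent with the classical cycle argument for \eqref{wiel}, see \cite{DM64}. In the lower bound, arithmetic by incidences of subspaces goes back to von Staudt, and counters that check longer counters go back to Stockmeyer \cite{Sto74}. Piecewise polynomial maps were used for undecidability results on difference equations in \cite{PSW20}.

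The paper is arranged as follows. Section \ref{sec:prelim} reduces primitivity to a map on subspaces and relates it to the two quotients. Section \ref{sec:clas} treats pairs of matrices. Section \ref{sec:upper} proves the characterizations of primitivity and the upper bound in \eqref{main}. Section \ref{sec:prog} shows that a pair of channels can run a program. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:compl} proves the complexity results.

\section{Preliminary results}\label{sec:prelim}

For $\cC\in CP(n,m)$ as above and a subspace $U\subseteq\C^m$ put $\cC^\vee[U]=\sum_jT_j^*U\subseteq\C^n$. For $X,Z\succeq0$ we have
\begin{equation}\label{ranges}
\range\cC^\vee(Z)=\cC^\vee[\range Z],\qquad \cC(X)v=0\iff\cC^\vee[\C v]\subseteq\ker X.
\end{equation}
Recall also that for $P,Q\succeq0$ there is $c>0$ with $P\preceq cQ$ if and only if $\range P\subseteq\range Q$.

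With a regular pair $\cA,\cB$ we associate a map on the subspaces of $\C^m$ and a time:
\[
f(U)=\{v\in\C^m:\ \cB^\vee[\C v]\subseteq\cA^\vee[U]\},\qquad
\tau(u)=\inf\{t:\ f^t(\C u)=\C^m\}\quad(u\ne0).
\]
The map $f$ preserves inclusions, and $1\le\tau(u)\le\infty$. If some $\tau(u)$ is finite then $f(\C^m)=\C^m$. Hence $f^t(\C u)=\C^m$ if and only if $t\ge\tau(u)$.

\begin{lemma}\label{kernel}
Let $\cA,\cB$ be a regular pair, $u\ne0$ and $k\ge1$. The following are equivalent:
\begin{enumerate}
\item $\tau(u)\le k$.
\item $\gamma_k(u)>0$.
\item $Y_ku\ne0$ for every power sequence of length $k$.
\end{enumerate}
In particular, the pair is primitive if and only if $\sup_u\tau(u)<\infty$, and this supremum is its exponent.
\end{lemma}

\begin{proof}
Put $U_j=f^j(\C u)$.

\emph{(1)$\Rightarrow$(2).} Let $Z_0=uu^*$. As $\cB^\vee[U_{j+1}]\subseteq\cA^\vee[U_j]$, we can choose successively $Z_{j+1}\succeq0$ with range $U_{j+1}$ and $\cB^\vee(Z_{j+1})\preceq\cA^\vee(Z_j)$. For a power sequence,
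\[
\langle Z_{j+1},Y_{t-1}\rangle\le\langle\cB^\vee(Z_{j+1}),X_t\rangle\le\langle\cA^\vee(Z_j),X_t\rangle=\langle Z_j,Y_t\rangle.
\]
Hence $u^*Y_ku\ge\langle Z_k,Y_0\rangle$, and $Z_k\succ0$.

\emph{(2)$\Rightarrow$(3)} follows by scaling the sequence.

\emph{(3)$\Rightarrow$(1).} Suppose that $U_k\ne\C^m$. For $t\in[k]$ let $P_t$ be the orthogonal projection with kernel $\cA^\vee[U_{k-t}]$. By \eqref{ranges},
\[
\ker\cA(P_t)\supseteq U_{k-t},\qquad\ker\cB(P_t)=U_{k-t+1}.
\]
Thus $\range\cA(P_{t-1})\subseteq\range\cB(P_t)$. Take $X_1=P_1$ and $Y_0=\cB(P_1)\ne0$, and let $X_2,\dots,X_k$ be successively large enough multiples of $P_2,\dots,P_k$. This gives a power sequence with $Y_ku=0$.
\end{proof}

\begin{lemma}\label{growth}
Let $\cA,\cB$ be a primitive pair with exponent $k$. Then
\begin{enumerate}
\item $\rho(\cA,\cB)=\hat\rho(\cA,\cB)$.
\item For every $u\ne0$ there are $c,C>0$ such that $c\rho^t\le\gamma_t(u)\le C\rho^t$ for $t\ge2k$.
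\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(1)} By compactness there is $X\succeq0$ of trace one with $\cA(X)\preceq\hat\rho\,\cB(X)$. Regularity gives $\cA(X)\ne0$. So $Y_t=\hat\rho^t\cA(X)$ is a power sequence, with $X_t=\hat\rho^tX$. Therefore $\cA(X)\succ0$ and $\cB(X)\succ0$. It follows that $r$ is continuous at $X$, and $\rho\le\lim_{\varepsilon\searrow0}r(X+\varepsilon I_n)=\hat\rho$.

\emph{(2)} The sequence in part \emph{(1)} gives the upper bound. For $0<\lambda<\rho$ the compact convex set $\{(\lambda\cB-\cA)(X):X\succeq0,\ \tr X=1\}$ does not meet $\rH_{+,m}$. Separation yields $Z_\lambda\succeq0$ of trace one with $\cA^\vee(Z_\lambda)\succeq\lambda\cB^\vee(Z_\lambda)$. Let $Z$ be a limit point as $\lambda\nearrow\rho$. Then $\langle Z,Y_t\rangle\ge\rho\langle Z,Y_{t-1}\rangle$ along every power sequence. Choose $z\ne0$ with $zz^*\preceq Z$. For $t\ge2k$,
\[
u^*Y_tu\ge\gamma_k(u)\tr Y_{t-k}\ge\gamma_k(u)\rho^{t-2k}\langle Z,Y_k\rangle\ge\gamma_k(u)\gamma_k(z)\rho^{t-2k}\tr Y_0.
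\]
By Lemma \ref{kernel}, $\gamma_k(u)\gamma_k(z)>0$.
\end{proof}

\section{The classical case}\label{sec:clas}

Let $A,B\in\R_+^{m\times n}$, where $m\ge2$ and $B$ has no zero row. Power sequences are given by $y_{t-1}\le Bx_t$, $y_t=Ax_t$ with $x_t\ge0$ and $0\ne y_0\ge0$. Primitivity and the exponent are defined as before. The usual proof of Wielandt's bound uses only monotonicity, and so it applies here. We include it, since it is the model for the next section.

\begin{proposition}\label{classical}
The exponent of a primitive pair $A,B\in\R_+^{m\times n}$ is at most $m^2-2m+2$.
\end{proposition}

\begin{proof}
For $I\subseteq[m]$ let $f(I)$ consist of those $j$ for which the support of row $j$ of $B$ is covered by the supports of the rows $i\in I$ of $A$. The proof of Lemma \ref{kernel}, with coordinate subspaces, shows that the exponent is $\max_i\tau(i)$, where $\tau(i)$ is the least $t$ with $f^t(\{i\})=[m]$.

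Draw an arc $i\to j$ if $j\in f(\{i\})$. Then $\tau(i)\le1+\tau(j)$. Since $f(\emptyset)=\emptyset$, every vertex has an outgoing arc. If $j$ lies on a cycle of length $p$, then the sets $f^{lp}(\{j\})$ increase with $l$, strictly until they equal $[m]$. So $\tau(j)\le(m-1)p$.

Every vertex reaches a cycle of some length $p$ within $m-p$ steps. We can take $p<m$. Indeed, if there is a cycle of length $m$ then the digraph is strongly connected. It has a further arc, as otherwise all $f^t(\{i\})$ are singletons, and so it has a shorter cycle. Therefore $\tau(i)\le m-p+(m-1)p\le m^2-2m+2$.
\end{proof}

\section{Primitive pairs of CP-operators}\label{sec:upper}

Let $\cA,\cB$ be a regular pair. By Choi's theorem \cite{Cho75} we can write
\[
\cA(X)=\sum_{j=1}^rA_jXA_j^*,\qquad\cB(X)=\sum_{i=1}^sB_iXB_i^*,\qquad r,s\le mn.
\]
Let $F\subset\C$ be the algebraic closure of the field generated by the entries of all $A_j^*,B_i^*$. It is countable. Let $\Gamma$ be the group of automorphisms of $\C$ that fix $F$ pointwise. It acts coordinatewise on vectors, and hence on subspaces. This action preserves dimensions and commutes with $f$.

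\begin{theorem}\label{upper}
For a regular pair $\cA,\cB\in CP(n,m)$ the following are equivalent:
\begin{enumerate}
\item The pair is primitive.
\item $\lim_{t\to\infty}\gamma_t(u)^{1/t}=\rho(\cA,\cB)$ for every $u\ne0$.
\item $\tau(u)<\infty$ for every $u\ne0$.
\item There are no subspace $\{0\}\ne U\ne\C^m$, integer $p\ge1$ and $\sigma\in\Gamma$ such that $f^p(U)\subseteq\sigma U$.
\item $\tau(u)\le\tow_m(32m^2n^2)$ for every $u\ne0$.
\end{enumerate}
\end{theorem}

The main step is \emph{(4)$\Rightarrow$(5)}. In the next two lemmas the orbits of $\Gamma$ take the place of the vertices in Proposition \ref{classical}.

\begin{lemma}\label{cycle}
Assume condition (4) of Theorem \ref{upper}, and let $u\neq0$. Then
\begin{enumerate}
\item $f(\C u)\ne\{0\}$.
\item If $\sigma u\in f^p(\C u)$ for some $\sigma\in\Gamma$ and $p\ge1$, then $\tau(u)\le(m-1)p$.
\end{enumerate}
\end{lemma}

\begin{proof}
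\emph{(1)} Otherwise $f(\C u)\subseteq\C u$, contrary to condition (4).

\emph{(2)} The map $\phi=\sigma^{-1}f^p$ preserves inclusions, and $\C u\subseteq\phi(\C u)$. So the subspaces $\phi^j(\C u)$ increase, and $U=\phi^{m-1}(\C u)$ satisfies $\phi(U)=U$. That is, $f^p(U)=\sigma U$. Condition (4) gives $U=\C^m$. Hence $f^{(m-1)p}(\C u)=\sigma^{m-1}U=\C^m$.
\end{proof}

For a complex vector $u$ let $\delta(u)$ be the transcendence degree of $F(u)$ over $F$. We use two standard facts.

First, let $V$ be an irreducible affine variety defined over $F$. Every $u\in V$ has $\delta(u)\le\dim V$. Points with equality exist, and are called generic. Any two of them are conjugate under $\Gamma$. A coordinate projection maps a generic point of $V$ to a generic point of the closure of the image.

Second, the zero set in $\C^\nu$ of any family of polynomials of degree at most two has at most $2^\nu$ irreducible components. Indeed, by B\'ezout's inequality \cite{Hei83}, the sum of $2^{\dim V}\deg V$ over the components $V$ does not increase when one more equation is added.

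Let $\Pi$ be the set of nonzero vectors in $\C^m$ whose last nonzero coordinate is $1$. Let $E_j$ be the span of the first $j$ standard basis vectors $e_1,\dots,e_j$. Assume condition (4). For $u\in\Pi$ take the least $j$ such that $f(\C u)\cap E_j\ne\{0\}$. This intersection is a line, and we denote by $g(u)$ its vector in $\Pi$. By Gaussian elimination the coordinates of $g(u)$ lie in $F(u)$. Therefore
\begin{equation}\label{gprop}
\delta(g(u))\le\delta(u),\qquad g^t(u)\in f^t(\C u),\qquad\tau(u)\le t+\tau(g^t(u)).
\end{equation}
For integers $a,b\ge0$ put
\[
S(a,b)=\{g^a(u):\ u\in\Pi,\ \tau(u)>a+b\}.
\]

\begin{lemma}\label{descent}
Assume condition (4) of Theorem \ref{upper}. Suppose that $\delta\le d$ on $S(a,b)$, and put $L=2^{15(a+b+1)m^2n^2}$. Then
\begin{enumerate}
\item The points of $S(a,b)$ with $\delta=d$ lie in at most $L$ orbits of $\Gamma$.
\item $\delta\le d-1$ on $S(a+L,\,b+(m-1)L)$.
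\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(1)} We describe $S(a,b)$ by quadratic equations. For matrices $M,Q$,
\begin{equation}\label{exact}
\range M=\ker Q\iff QM=0\ \text{ and }\ MC+DQ=I\ \text{ for some }C,D.
\end{equation}
Sufficiency is clear. For necessity, choose $C$ so that $MC$ is a projection onto $\range M$. Then $I-MC$ vanishes on $\ker Q$, and so it factors through $Q$.

Let $P,P'$ have $m$ rows and at most $m$ columns. Then $\range P'=f(\range P)$ if and only if there is $Q\in\C^{n\times n}$ with
\begin{equation}\label{step}
\range\,[A_1^*P\ \cdots\ A_r^*P]=\ker Q,\qquad
\range P'=\ker\begin{bmatrix}QB_1^*\\ \vdots\\ QB_s^*\end{bmatrix}.
\end{equation}
The statement that $u'=g(u)$, with last nonzero coordinate in position $j$, has the same form. Take $P=u$ and $P'=u'$, append the rows $e_l^\top$, $l>j$, to the last matrix in \eqref{step}, and require $u'_j=1$. By \eqref{exact}, each of the two statements is expressed by equations over $F$ of degree at most two. The new unknowns are $Q$, $P'$ and two pairs $C,D$. Their number is at most $2n^2+3m^2+(r+s)mn\le7m^2n^2$. Finally, $\range P\ne\C^m$ if and only if $y^\top P=0$ and $y^\top z=1$ for some $y,z\in\C^m$.

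Put $k=a+b$. The definition of $S(a,b)$ involves $a$ applications of $g$ and $k$ applications of $f$. Fix the positions of the last nonzero coordinates of $u,g(u),\dots,g^a(u)$ in all possible ways. We see that $S(a,b)$ is a union of coordinate projections of $m^{a+1}$ sets, each defined by equations of degree at most two in at most $3m+14km^2n^2$ unknowns. Altogether these sets have at most
\[
m^{k+1}2^{3m+14km^2n^2}\le L
\]
irreducible components, all defined over $F$.

Let $V$ be one of the components and $\pi$ the projection. A generic point of $V$ projects to a point of $S(a,b)$, so $\dim\overline{\pi V}\le d$. Hence every point of $\pi V$ with $\delta=d$ is generic in $\overline{\pi V}$. All such points lie in one orbit.

\emph{(2)} Let $u\in\Pi$ have $\tau(u)>a+b+mL$, and write $u_t=g^t(u)$. Suppose that $\delta(u_{a+L})\ge d$. For $0\le i\le L$, \eqref{gprop} gives
\[
\tau(u_i)>a+b,\qquad\tau(u_{a+i})>(m-1)L,\qquad\delta(u_{a+i})\ge d.
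\]
So the $L+1$ vectors $u_{a+i}=g^a(u_i)$ belong to $S(a,b)$ and have $\delta=d$. By part \emph{(1)} there are $0\le i<i+p\le L$ and $\sigma\in\Gamma$ such that
\[
\sigma u_{a+i}=u_{a+i+p}\in f^p(\C u_{a+i}).
\]
Lemma \ref{cycle} yields $\tau(u_{a+i})\le(m-1)L$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Lemma \ref{kernel} gives \emph{(5)$\Rightarrow$(1)}, and also \emph{(2)$\Rightarrow$(3)} since $\rho>0$. Lemma \ref{growth} gives \emph{(1)$\Rightarrow$(2)}.

\emph{(3)$\Rightarrow$(4).} If $f^p(U)\subseteq\sigma U$ then $f^{jp}(U)\subseteq\sigma^jU$ for all $j$. If $U\ne\{0\}$, the left side is $\C^m$ for large $j$. So $U=\C^m$.

\emph{(4)$\Rightarrow$(5).} On $S(0,0)=\Pi$ we have $\delta\le m-1$. After $m$ applications of Lemma \ref{descent} we obtain $a,b$ with $S(a,b)=\emptyset$. That is, $\tau(u)\le a+b$ for all $u\neq0$.

It remains to estimate $e=a+b+1$. Put $\theta=16m^2n^2$. One application replaces $e$ by $e'=e+mL\le(m+1)L\le2^{\theta e}$. Hence $2\theta e'\le2^{2\theta e}$. Initially $e=1$, so at the end $2\theta e\le\tow_m(2\theta)$.
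\end{proof}

\section{Pairs of quantum channels that run programs}\label{sec:prog}

We write $[\ell=0]$ for the function that equals $1$ where $\ell$ vanishes and $0$ elsewhere. All affine forms below have integer coefficients.

\begin{definition}\label{program}
A \emph{factor} on $\C^q$ is an affine form $\ell$, or a test $[\ell=0]$ with $\ell$ affine. A \emph{term} is a nonempty product of factors. A \emph{program} $\sP$ with $q\ge1$ registers consists of
\begin{enumerate}
\item a map $G:\C^q\to\C^q$, each coordinate $G_i$ of which is written as a possibly empty sum of terms;
\item a list of \emph{stop pairs} $(\ell',\ell)$ of affine forms.
\end{enumerate}
A point $x$ is \emph{terminal} if $\ell'(x)=0$ and $\ell(x)\ne0$ for some stop pair. The \emph{run} from $x$ is $x,G(x),G^2(x),\dots$. Its length is $T(x)=\inf\{t\ge0:G^t(x)\text{ is terminal}\}$, and it is \emph{infinite} if $T(x)=\infty$. The size $|\sP|$ is the total number of registers, occurrences of factors, and stop pairs.
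\end{definition}

We call a CP-operator \emph{rational} if it maps the matrix units to matrices with Gaussian rational entries.

\begin{theorem}\label{simul}
Let $\sP$ be a program with $q$ registers. Let $m=q+3$ and $n\ge2|\sP|+3$. One can construct, in time polynomial in $n$ and the bit length of $\sP$, a regular pair of rational quantum channels $\cA,\cB\in CP(n,m)$ with the following properties. Write $\hat x=(1,x,0,0)\in\C^m$ for $x\in\C^q$.
\begin{enumerate}
\item If $x$ is not terminal then $f(\C\hat x)=\C\,\widehat{G(x)}$.
\item $\tau(\hat x)=T(x)+2$ for every $x\in\C^q$.
\item $\tau(u)\le2$ for every $u\ne0$ that is not a multiple of any $\hat x$.
\item The pair is primitive if and only if $\sP$ has no infinite run.
\end{enumerate}
\end{theorem}

\begin{proof}
Denote the coordinates of $u\in\C^m$ by $u_0,u_1,\dots,u_q,u_\bullet,u_\circ$. For an affine form $\ell$ on $\C^q$ let $\ell(u)$ be its homogenization in $u_0,\dots,u_q$. We write a system of equations in $u,v\in\C^m$ and auxiliary scalar unknowns.

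\emph{Terms.} Start with one unknown $\lambda_0$. For each term $\varphi_1\cdots\varphi_p$ take new unknowns $\lambda_1,\dots,\lambda_p$, and a new unknown $\mu_j$ for each test $\varphi_j$. Impose
\begin{equation}\label{eqterm}
\begin{aligned}
&0=u_0\lambda_j-\ell(u)\lambda_{j-1}&&\text{if }\varphi_j=\ell,\\
&0=\ell(u)\lambda_j,\qquad0=u_0(\lambda_j-\lambda_{j-1})+\ell(u)\mu_j&&\text{if }\varphi_j=[\ell=0].
\end{aligned}
\end{equation}
Let $\Lambda_i$ be the sum of the last unknowns $\lambda_p$ of the terms of $G_i$. Impose
\begin{equation}\label{eqout}
v_0=u_0\lambda_0,\qquad v_i=u_0\Lambda_i,\quad i\in[q].
\end{equation}

\emph{Stop pairs.} Add to the list the pairs $(1,x_i)$, $i\in[q]$. They create no terminal points, and their homogenizations are $(u_0,u_i)$. For each pair $(\ell'_l,\ell_l)$ in the enlarged list take a new unknown $\nu_l$. Impose
\begin{equation}\label{eqstop}
0=\ell'_l(u)\nu_l\ \text{ for all }l,\qquad v_\bullet=\sum_l\ell_l(u)\nu_l.
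\end{equation}

So far there are at most $2|\sP|+2$ equations. Add copies of the equation $0=0$, at least one, to make their number $n$. Rename the auxiliary unknowns $\xi_1,\xi_2,\dots$. The system reads
\begin{equation}\label{system}
B^*v=\sum_j\xi_jA_j^*u
\end{equation}
for certain integer $m\times n$ matrices $B,A_j$.

\emph{The channels.} Choose a rational $\varepsilon>0$ such that $R=I_n-\varepsilon\sum_jA_j^*A_j$ and $R'=I_n-\varepsilon B^*B$ are positive definite. Define
\begin{align*}
\cA(X)&=\varepsilon\sum_jA_jXA_j^*+\tfrac12\tr(RX)\,(e_\bullet e_\bullet^*+e_\circ e_\circ^*),\\
\cB(X)&=\varepsilon BXB^*+\tr(R'X)\,e_\circ e_\circ^*.
\end{align*}
These operators are rational, completely positive and trace preserving. Each of $v_0,\dots,v_q,v_\bullet$ is a coordinate of $B^*v$. Hence $\cB(I_n)\succ0$, and the pair is regular.

If $(u_\bullet,u_\circ)\ne(0,0)$ then $\cA^\vee(uu^*)\succ0$, and so $\tau(u)=1$. Assume that $u_\bullet=u_\circ=0$. Then $\cA^\vee[\C u]$ is the span of the vectors $A_j^*u$. It is not $\C^n$, because of the equation $0=0$. On the other hand, $\cB^\vee[\C v]$ equals $\C^n$ if $v_\circ\ne0$, and $\C B^*v$ if $v_\circ=0$. Therefore
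\[
f(\C u)=\{v:\ v_\circ=0\text{ and \eqref{system} has a solution }\xi\}.
\]

\emph{(1)} Let $u=\hat x$. In both cases of \eqref{eqterm}, the equations can be satisfied exactly when $\lambda_j=\varphi_j(x)\lambda_{j-1}$. For a test, if $\ell(x)\ne0$ then the first equation gives $\lambda_j=0$ and the second only determines $\mu_j$. If $\ell(x)=0$ then the first is void and the second gives $\lambda_j=\lambda_{j-1}$. Thus \eqref{eqout} says that $(v_0,\dots,v_q)=\lambda_0(1,G(x))$, with $\lambda_0$ arbitrary. The equations \eqref{eqstop} have their own unknowns. They leave $v_\bullet$ arbitrary if $x$ is terminal, and force $v_\bullet=0$ otherwise.

\emph{(2)} The same computation gives $f(\C\hat x)=\C\,\widehat{G(x)}+\C e_\bullet$ for terminal $x$. This subspace is proper, and $f$ maps it to $\C^m$. Now use part \emph{(1)}.

\emph{(3)} The remaining case is $u_0=u_\bullet=u_\circ=0$ and $u_i\ne0$ for some $i\in[q]$. Give the unknown of the pair $(1,x_i)$ the value $1/u_i$, and all other unknowns the value $0$. This shows that $e_\bullet\in f(\C u)$.

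\emph{(4)} This follows from parts \emph{(2)} and \emph{(3)} and Theorem \ref{upper}.
\end{proof}

For one CP-operator, the identity is the only $\sigma$ needed in condition (4) of Theorem \ref{upper}, by the cyclic structure of irreducible operators \cite{EH78}. This is false for pairs.

\begin{example}
Take $q=1$, $G(x)=x+1$ and no stop pairs. The resulting pair of channels, with $m=4$, is not primitive. However, no subspace $\{0\}\ne U\ne\C^4$ satisfies $f^p(U)\subseteq U$ for any $p\ge1$.
\end{example}

\begin{proof}
All runs are infinite. A nonzero subspace $U$ other than the lines $\C\hat x$ contains a vector as in part \emph{(3)} of Theorem \ref{simul}. So $f^t(U)=\C^4$ for $t\ge2$. Finally, $f^p(\C\hat x)=\C\,\widehat{x+p}\ne\C\hat x$.
\end{proof}

\section{Primitive pairs with a large exponent}\label{sec:lower}

In view of Theorem \ref{simul} we need a program that has one very long run, and yet stops from \emph{every complex} initial point. An ordinary counter does not do this, since it need never reach zero from a noninteger value. We use roots of unity as clocks. A clock of period $N$ checks, by repeated squaring, that the next clock has period $2^N$.

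Fix integers $h,N_0\ge1$ and put $N_i=2^{N_{i-1}}=\tow_i(N_0)$. The \emph{clock program} has the $4h+1$ registers $c_0$ and $w_i,c_i,y_i,z_i$, $i\in[h]$. Put $\beta_i=[c_{i-1}=1]$. Denoting the new values by primes, its map is
\begin{equation}\label{clock}
\begin{gathered}
c_0'=1+\sum_{j=1}^{N_0-1}j\,[c_0=j],\qquad w_i'=w_i,\qquad c_i'=w_ic_i,\\
y_i'=y_i^2+\beta_iw_i-\beta_iy_i^2,\qquad z_i'=z_i^2+\beta_ic_i^2-\beta_iz_i^2.
\end{gathered}
\end{equation}
Its stop pairs are $(c_{i-1}-1,\,y_i+1)$ and $(c_{i-1}-1,\,z_i-1)$ for $i\in[h]$. Each $i\in[h]$ contributes $4$ registers, $1+2+7+8$ factors and $2$ stop pairs. So the size of the program is $24h+2N_0$. In a run, we say that clock $i$ \emph{ticks} at time $t$ if $c_i(t)=1$.

\begin{lemma}\label{clocklem}
The clock program has the following properties.
\begin{enumerate}
\item In every infinite run and for $0\le i\le h$, the times $t\ge1$ at which clock $i$ ticks are the positive integers in one residue class modulo $N_i$.
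\item For every $\zeta$ with $\zeta^{N_h}=1$ there is an infinite run with $w_h=\exp(2\pi\sqrt{-1}/N_h)$ and $c_h(0)=\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $t$ and $t+N_{i-1}$ are consecutive ticks of clock $i-1$. Then $y_i(t+1)=w_i$ and $z_i(t+1)=c_i(t)^2$. In each of the next $N_{i-1}-1$ steps both registers are squared. Hence
\begin{equation}\label{check}
y_i(t+N_{i-1})=w_i^{N_i/2},\qquad z_i(t+N_{i-1})=c_i(t)^{N_i}.
\end{equation}

\emph{(1)} Whatever $c_0(0)$ is, we have $c_0(1)\in[N_0]$. From then on $c_0$ moves cyclically through $[N_0]$. This proves the claim for $i=0$. Assume it for $i-1$, and take a tick $t\ge1$ of clock $i-1$. The point at time $t+N_{i-1}$ is not terminal. So \eqref{check} gives $w_i^{N_i/2}=-1$ and $c_i(t)^{N_i}=1$. As $N_i$ is a power of $2$, the number $w_i$ is a primitive $N_i$-th root of unity, and $c_i(t)$ is a power of $w_i$. The claim for $i$ follows from $c_i(t')=w_i^{t'-t}c_i(t)$.

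\emph{(2)} For $i\in[h]$ take $w_i=\exp(2\pi\sqrt{-1}/N_i)$, $y_i(0)=-1$ and $z_i(0)=1$. Take $c_i(0)=1$ for $i<h$, and $c_h(0)=\zeta$. For $i\in[h]$, clock $i-1$ ticks exactly at the multiples of $N_{i-1}$. At these times $y_i=-1$ and $z_i=1$, by the initial values and \eqref{check}. So no point of the run is terminal.
\end{proof}

\begin{theorem}\label{lower}
Let $m\ge8$ and $n\ge24m$. There is a primitive pair of rational quantum channels $\cA,\cB\in CP(n,m)$ with
\[
\omega(\cA,\cB)>\tow_{\lfloor m/4\rfloor-1}(\lfloor n/8\rfloor).
\]
\end{theorem}

\begin{proof}
Take $h=\lfloor m/4\rfloor-1$ and $N_0=\lfloor n/8\rfloor$. Add to the clock program the stop pair $(c_h-1,1)$. Add at most three unused registers, with $G_i=0$, so that there are $m-3$ registers. The resulting program $\sP$ satisfies
\[
2|\sP|+3\le48h+4N_0+11\le12m+n/2\le n.
\]
Let $\cA,\cB$ be given by Theorem \ref{simul}. An infinite run of $\sP$ would be an infinite run of the clock program in which clock $h$ never ticks. By part \emph{(1)} of Lemma \ref{clocklem} there is none. So the pair is primitive.

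Now use part \emph{(2)} of that lemma with $\zeta=w_h$. Then $c_h(t)=w_h^{t+1}$, so the initial point $x$ has $T(x)=N_h-1$ in $\sP$. Hence $\omega(\cA,\cB)\ge\tau(\hat x)=N_h+1$.
\end{proof}

Theorems \ref{upper} and \ref{lower} prove \eqref{main}.

In the wireless network pairs of \cite{ABHKLPP} and \cite[\S6]{Fri20}, each column of $B$ has exactly one positive entry. The partial trace $\tr_2:\rH_{ms}\to\rH_m$, from $\C^m\otimes\C^s$ to $\C^m$, acts in this way on diagonal matrices. The tower occurs already for this $\cB$.

\begin{corollary}
For $m\ge8$ and $s=24m+1$ there is a quantum channel $\cA'\in CP(ms,m)$ such that the pair $\cA',\tr_2$ is primitive and has exponent greater than $\tow_{\lfloor m/4\rfloor-1}(3m)$.
\end{corollary}

\begin{proof}
Take the pair of Theorem \ref{lower} with $n=24m$. By its construction, $\cB(X)=\sum_{i=1}^sB_iXB_i^*$ with $s=n+1$. The map $Vx=\sum_iB_ix\otimes e_i$ is an isometry. Define the channel
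\[
\cA'(X)=\cA(V^*XV)+\tfrac1m\tr\big((I-VV^*)X\big)I_m.
\]
For $U\ne\{0\}$ we have $(\cA')^\vee[U]=V\cA^\vee[U]+\ker V^*=\{y:V^*y\in\cA^\vee[U]\}$. Furthermore, $\tr_2^\vee[\C v]=v\otimes\C^s$ and $V^*(v\otimes e_i)=B_i^*v$. So the two regular pairs have the same map $f$, and Lemma \ref{kernel} applies.
\end{proof}

\section{Complexity of primitivity}\label{sec:compl}

A function is elementary if it is computable in time $\tow_h$ of the input length for a fixed $h$. The class \textsc{Tower} consists of the problems decidable in time $\tow_{p(l)}(1)$, where $l$ is the input length and $p$ is elementary. Completeness refers to elementary reductions, and a complete problem has no elementary algorithm \cite{Sch16}.

We need two facts on deterministic counter machines. First, there is a fixed machine whose halting from a given configuration is undecidable \cite{Min67}. Second, the following problem is \textsc{Tower}-hard: given a machine, its initial configuration, and $h$ in unary, decide if it halts in fewer than $\tow_h(1)$ steps. Indeed, halting is \textsc{Tower}-hard for machines whose counters are bounded by a tower of height linear in the size of the machine \cite[\S2.3.2 and \S4.1.1]{Sch16}, and a halting computation does not repeat a configuration.

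\begin{theorem}\label{complexity}
\leavevmode
\begin{enumerate}
\item Deciding if a regular pair of rational CP-operators is primitive is \textsc{Tower}-complete. This remains true for pairs of quantum channels.
\item There is a fixed regular pair of rational quantum channels with the following property. Every $u\ne0$ satisfies either $\gamma_t(u)=0$ for all $t\ge1$, or $\liminf_{t\to\infty}\gamma_t(u)>0$. No algorithm decides, for a given integer vector $u\neq0$, which case holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Write a configuration of a machine as an integer vector $\alpha=(\kappa,\alpha_1,\dots,\alpha_d)$, where $\kappa$ is the state and the $\alpha_i$ are the counters. Let $\kappa=0$ be the halting state, and let the halting configurations be fixed. One step of the machine is the restriction of a map $M:\C^{d+1}\to\C^{d+1}$ whose coordinates are sums of terms $[\kappa=j]\,\ell(\alpha)$ and $[\kappa=j]\,[\alpha_i=0]\,\ell(\alpha)$.

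\emph{(1)} Put $K=\tow_m(32m^2n^2)$. By Theorem \ref{upper}, a regular pair is not primitive if and only if some power sequence of length $K$ has a singular last term. This is an existential sentence over the reals, of length polynomial in $K$ and the input length. It can be decided in space polynomial in its length \cite{Can88}. So the problem is in \textsc{Tower}.

For hardness, take a machine with initial configuration $\alpha^{\rm in}$, and $h\ge1$. Add the registers $\alpha$ to the clock program with $N_0=1$. Let
\[
\alpha'=M(\alpha)+[c_h=1]\,\big(\alpha^{\rm in}-M(\alpha)\big),
\]
and add the stop pair $(c_h-1,\kappa)$. Thus at each tick of clock $h$ the machine must be in the halting state, and is then restarted. If $t$ and $t+N_h$ are consecutive ticks, then
\[
\alpha(t+N_h)=M^{N_h-1}(\alpha^{\rm in}).
\]
By part \emph{(1)} of Lemma \ref{clocklem}, an infinite run can exist only if the machine halts in fewer than $N_h=\tow_h(1)$ steps. Conversely, if it does so, then part \emph{(2)} of that lemma with $\zeta=1$ and $\kappa(0)=0$ gives an infinite run. So the pair of channels of Theorem \ref{simul} is primitive exactly when the machine does not halt in fewer than $\tow_h(1)$ steps. This proves hardness, as \textsc{Tower} is closed under complements.

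\emph{(2)} Apply Theorem \ref{simul} to the map $M$ of the fixed machine, with the single stop pair $(\kappa,1)$. Since $\cA,\cB$ are channels, $\tr Y_t$ does not decrease along a power sequence. If $k=\tau(u)$ is finite, it follows that $\gamma_t(u)\ge\gamma_k(u)>0$ for all $t\ge k$. If $\tau(u)=\infty$ then $\gamma_t(u)=0$ for all $t\ge1$, by Lemma \ref{kernel}. For a configuration $\alpha$, the time $\tau(\hat\alpha)=T(\alpha)+2$ is finite if and only if the machine halts from $\alpha$.
\end{proof}

\end{document}
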